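# Bring a friend privately! How far Public word of mouth can fall behind

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller pays a referral bonus to elicit word of mouth (WOM) privately, at a cost per message, or publicly, through a post that reaches all friends at the cost of one message. Carroni, Pin and Righi (2020) find that, when links are matched at random, Public WOM needs a lower bonus and yields a higher profit. We keep their payoffs and their assumption that referrers observe only their own degree, but allow any pattern of links. Both rankings can then be reversed, and we measure by how much. *(i)* For every non-degenerate finite out-degree distribution, there are networks with a large common in-degree on which reaching all but a fraction $\delta$ of consumers takes a public bonus of order $1/\delta$, against a private one of order $\ln(1/\delta)$. For common in-degrees, we determine the worst-case public bonus up to an additive constant. *(ii)* With out-degrees at most $K$ and unrestricted in-degrees, the ratio of private to public referral profit can come arbitrarily close to $2^K-1$. *(iii)* With in-degrees at most $D$ and a fixed communication cost, the worst-case ratio is $(1+o(1))\ln D$. The examples are finite networks with rational parameters and hold for every equilibrium. Large profit ratios require thin margins.

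**JEL classification:** D42, D83, D85.

## 1 Introduction

A company that rewards its customers for bringing friends must decide how the invitations will travel. It can issue codes to be sent to one friend at a time (*Private WOM*), or links to be posted where all friends see them (*Public WOM*). If a post takes no more effort than a single message, the choice looks obvious. The customer reaches more people for the same trouble, so a smaller reward should suffice.

Carroni, Pin and Righi (2020), henceforth CPR, study this choice when referrers compete, because a new buyer generates one bonus however many friends have informed her. Their Remark 1 confirms the intuition. Any level of diffusion is cheaper to obtain publicly, and Public WOM is more profitable. The only features of the network that enter their analysis are the two degree distributions.

We ask how much of this conclusion extends to networks whose links are not matched at random. Under random matching, everybody faces the same competition on each link, so a referral that is crowded out is replaced by an equally useful one. In other networks, the customers who are crowded out may be the only route to part of the market. Public WOM favors well-connected customers, and in doing so it can silence the others.

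Our first finding concerns diffusion. Suppose that all uninformed consumers have the same number of informed friends, so that the degrees at the two ends of a link are independent. Let $c$ be the communication cost, $\bar k$ the mean out-degree and $K>\bar k$ the largest one. In the worst network, reaching all but a fraction $\delta$ of consumers takes a public bonus of
$$\frac{2c}{\delta}\Big(\frac1{\bar k}-\frac1K\Big)+O(1).$$
On the same network, a private bonus of about $2c\ln(1/\delta)$ is enough.

Our second finding concerns the profit made on referred consumers. Even if no customer has more than two uninformed friends, Private WOM can be almost three times as profitable as Public WOM. With at most $K$ friends, the factor can approach $2^K-1$. The exponential growth comes from congestion, since each class of referrers can destroy twice the surplus that it captures.

These last networks contain uninformed consumers of very high in-degree. Our third finding is that this is necessary. For a fixed cost and in-degrees at most $D$, the largest profit ratio is asymptotically $\ln D$, whatever the out-degrees. The same holds when the seller may combine the two channels.

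Section 2 reviews related work and Section 3 presents the model. Section 4 compares the channels in terms of diffusion and Section 5 in terms of profit. Section 6 concludes. Proofs are in Appendix A, and Appendix B explains how the networks are assembled.

## 2 Related literature

The closest work is CPR, from which we take the two channels, the sharing of the bonus and the optimality of the monopoly price. Our results do not contradict their Remark 1 under random matching. They show how far it can be extended. Lobel et al. (2017) study the shape of referral payments, Leduc et al. (2017) compare referrals with price discounts, and Neoh et al. (2026) study menus of referral contracts. We know of no earlier bound on the advantage of Private over Public WOM when a post and a message cost the same. Strategies that depend only on degree follow Galeotti et al. (2010).

Public WOM is a market sharing game (Goemans et al., 2006) with an entry cost. We borrow three tools from the study of such games: the potential function of Rosenthal (1973), its use to select a good equilibrium (Anshelevich et al., 2008), and the summing of incentive constraints to bound all equilibria (Vetta, 2002). The waste caused by entry is the business-stealing effect of Mankiw and Whinston (1986).

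Logarithmic losses from a uniform reward are familiar in contract theory (Dütting et al., 2019; Guruganesh et al., 2021), and the example in Proposition 4 uses the standard equal-revenue device of that literature. Most recently, Brüstle et al. (2026) show that with $n$ agents whose successes are independent, a uniform payment per success loses a factor $O(n)$ relative to the whole surplus. Proposition 3 shows that when agents compete for the same successes, the loss can be exponential in the number of types. Moreover, the benchmark in our lower bounds is itself a uniform bonus, paid on a more expensive channel.

## 3 Model

A seller faces informed and uninformed consumers. Each uninformed consumer has an independent valuation $v\sim U[0,1]$ and can buy only if a friend informs her. The seller announces a price $p$ and a bonus $b>0$, and informed consumers then decide whether to communicate. After each sale, the bonus goes to one of the friends who informed the buyer, chosen uniformly at random.

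Under Public WOM, informing all of one's friends costs $c$. Under Private WOM, informing each friend costs $c$. As in Sections 4.2 and 6 of CPR, the two costs are equal and $0<c<1/4$. We leave out sales to informed consumers, which do not depend on the program.

### 3.1 The social network

The network is a finite simple bipartite graph without isolated nodes, with links directed from informed to uninformed consumers. All consumers have the same weight, so we speak of masses, and the unit of mass is immaterial. Let $m_k$ be the mass of informed consumers with out-degree $k$. We do not fix the relative size of the two populations.

An informed consumer knows her out-degree but cannot tell her friends apart. She regards herself as equally likely to occupy any position with that out-degree, and her beliefs are correct for the actual network. A strategy profile is therefore a vector $y=(y_k)$, where $y_k$ is the probability that a consumer of out-degree $k$ posts, or messages any given friend. Different consumers randomize independently.

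### 3.2 Congestion and equilibrium

Let $n_j$ be the number of friends who inform $j$, and let $n_j^{-i}$ be the same number excluding $i$. By informing $j$, consumer $i$ obtains the *credit* $\mathbb E[1/(1+n_j^{-i})]$. Let $a_k(y)$ be the total credit from informing all friends, averaged over consumers of out-degree $k$. Define
$$\Gamma(y)=\sum_k m_ky_ka_k(y),\qquad x(y)=\sum_k m_ky_k. \tag{1}$$
The shares of a reached consumer add up to one, so $\Gamma$ is the expected mass of consumers reached.

Incentives depend only on $b(1-p)$, and profit is $[p(1-p)-b(1-p)]\Gamma$. Hence $p=1/2$ is optimal, and we fix this price. Put
$$\gamma=4c\in(0,1),\qquad \lambda=2c/b.$$
After multiplication by four, profit equals $(1-\gamma/\lambda)\Gamma$. A profile is a *public equilibrium* if, for every $k$,
$$y_k>0\ \Rightarrow\ a_k(y)\ge\lambda,\qquad\quad y_k<1\ \Rightarrow\ a_k(y)\le\lambda. \tag{2}$$
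It is a *private equilibrium* if (2) holds with $k\lambda$ in place of $\lambda$. In both cases $\Gamma\ge\lambda x$.

Let $H(n)=1+\frac12+\dots+\frac1n$, with $H(0)=0$, and let $F(y)$ be the mass-weighted sum of $\mathbb E[H(n_j)]$ over uninformed consumers. Then $\partial F/\partial y_k=m_ka_k$. The equilibrium conditions are thus the first-order conditions for maximizing
$$F(y)-\lambda x(y)\quad\text{(public)},\qquad F(y)-\lambda\sum_k km_ky_k\quad\text{(private)}. \tag{3}$$
In particular, equilibria exist.

We write $\Pi_{pub}$ and $\Pi_{priv}$ for the supremum of profit over bonuses and equilibria in each channel. Both are positive, because silence is not an equilibrium when $\gamma<\lambda<1$.

**Remark 1.** A reversal of the CPR ranking needs both unequal out-degrees and some uncertainty about rivals. If all out-degrees equal $k$, the two games coincide once the public bonus is divided by $k$. If consumers instead see the whole network and play pure strategies, every public equilibrium with $\lambda<1$ reaches everybody, since a friend of an unreached consumer would post. No private message is ever sent when $\lambda>1$.

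## 4 Product diffusion: the cost of going public

In this section, uninformed consumers have mass one and a common in-degree $d$. The out-degree distribution $f$ has mean $\bar k$ and largest value $K>\bar k$. Let
$$\kappa=\frac1{\bar k}-\frac1K.$$
We start with what Public WOM guarantees however the links are arranged.

**Proposition 1.** *On every network with a common in-degree, every public equilibrium satisfies*
$$\Gamma\ge\Big(1-\frac{\lambda}{\bar k}\Big)\Big(1+\frac\lambda K\Big).$$
*In particular, for $\delta\in(0,1)$, we have $\Gamma\ge1-\delta$ whenever $b\ge 2c\big(\frac\kappa\delta+\frac1{K-\bar k}\big)$.*

Under random matching, the unreached fraction falls at least exponentially in the bonus. Proposition 1 only makes it inversely proportional to the bonus. The next result shows that this cannot be improved, whatever the out-degree distribution.

**Proposition 2.** *Let $f$ be non-degenerate, with finite support and rational probabilities. Let $\delta\in(0,\kappa]$ be rational, and let $d>\frac{\bar k}{f(K)}\big(\frac\kappa\delta+\frac1K\big)$ be an integer. There is a network with out-degree distribution $f$ and common in-degree $d$ on which:*

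*(i) every public equilibrium with $b\le 2c\big(\frac\kappa\delta+\frac1K\big)$ has $\Gamma<1-\delta$;*

*(ii) every private equilibrium with $b\ge 2c\,\frac{\ln(1/\delta)}{1-\delta}$ has $\Gamma\ge1-\delta$.*

The public bonuses in the two propositions differ by an amount that does not depend on $\delta$. An in-degree of order $1/\delta$ is unavoidable in Proposition 2, because everybody posts once $b>2cd$.

The network has a core and a periphery of mass $\delta$. The best-connected consumers have friends only in the core. Under Public WOM, they answer each rise in the bonus by posting more, until congestion has absorbed it. The other consumers do not know whether their friends are in the untouched periphery or in the crowded core, and they stay silent. Under Private WOM, a high degree gives no advantage, and information spreads exactly as under random matching.

As an example, let half of the informed consumers have one friend and half have three, with $d=69$. Reaching 99% of this network takes a public bonus above $34c$, while a private bonus of $9.4c$ suffices.

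## 5 Profits: how much can Private WOM gain?

A profit-maximizing seller can give up a small periphery, so Proposition 2 does not imply a large loss of profit. We now drop the common in-degree and let the seller choose her best bonus in each channel. We take $c$ rational so that the examples are finite networks.

### 5.1 Few friends per referrer

**Proposition 3.** *Fix a rational $c\in(0,1/4)$, an integer $K\ge2$ and $\eta>0$. There are a network with out-degrees at most $K$ and a bonus at which every private equilibrium yields a profit of at least*
$$(2^K-1-\eta)\,\Pi_{pub}.$$

To see the mechanism, take $K=2$. Consumers with one friend can generate three units of surplus, and a private program collects almost all of it. Consumers with two friends hardly take part in that program, because their average link is not worth a message.

A post spreads the cost over both links, so under Public WOM some of them enter. They capture a group of buyers worth one unit, and they keep entering until overlaps with the first class have used up that unit. An overlap costs both parties the same amount, so the first class loses a second unit. The seller is left with one.

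With more classes, we give them groups of buyers worth $1,2,4,\dots$. Whichever class the seller aims at, the better-connected classes dissipate their own groups in competing with it, and at most about one unit remains.

### 5.2 The role of popular recipients

The construction relies on uninformed consumers who have so many informed friends that a link to them is almost worthless. Bounding their popularity restores a guarantee. Let $R(D)$ be the supremum of $\Pi_{priv}/\Pi_{pub}$ over all networks with in-degrees at most $D$.

**Proposition 4.** *Fix a rational $c\in(0,1/4)$. As $D\to\infty$,*
$$\ln D-4\ln\ln D-O(1)\ \le\ R(D)\ \le\ \ln D+O(1),$$
*where the constants depend only on $c$. In the lower bound, the private profit is earned in every equilibrium at a suitable bonus.*

The example has a power-law tail of hubs. A public program aimed at any upper part of this tail earns little. Together, however, the hubs take just enough credit from consumers with one friend to make the latter unprofitable.

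The upper bound compares public profit with the entire surplus. It therefore also covers the mix considered in Section 6 of CPR. Let $\Pi_{mix}$ be the best equilibrium profit when both channels are open, each with its own bonus.

**Corollary 5.** *The bounds of Proposition 4 also hold for the supremum of $\Pi_{mix}/\Pi_{pub}$. Moreover, on any network, a private equilibrium that leaves the seller a fraction $\sigma\in(0,1)$ of the price yields at most $\big(4+2\ln(2/\sigma)\big)\Pi_{pub}$.*

By the second statement, a very large ratio can occur only when the private bonus absorbs most of the price.

## 6 Conclusion

The superiority of Public WOM depends on how links are matched. Without random matching, cheaper communication can draw in referrers who displace more useful ones. Among networks with a common in-degree, we have found the worst-case bonus for a diffusion target up to an additive constant. Among networks with bounded in-degree, we have found the worst-case profit ratio to leading order.

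The networks in Section 5 are extreme, and they mark the limits of a general theorem rather than describe a typical market. We have also not proved an upper bound in terms of the out-degree alone. Whether $2^K-1$ can be exceeded remains open.

## Appendix A

### Proof of Proposition 1

We may assume $\lambda<\bar k$. Put $t=\lambda/K$, and let $n$ be the number of referrals received by a random uninformed consumer. Since $\mathbb E[n]\le Kx$,
$$t\,\mathbb E[n]\le\lambda x\le\Gamma.$$
Informed consumers have mass $d/\bar k$. Summing (2) over those who are silent gives
$$\mathbb E\Big[\frac{d-n}{n+1}\Big]=\sum_km_k(1-y_k)a_k\le\lambda\Big(\frac d{\bar k}-x\Big)\le\frac{\lambda d}{\bar k}-t\,\mathbb E[n]. \tag{4}$$
This rules out $\Gamma=0$. Let $\mu=\mathbb E[n]/\Gamma$, so that $\mu\le d$ and $v:=1-t\mu\in[0,1]$.

We have $\frac{d-n}{n+1}=d-(d+1)\frac n{n+1}$. Jensen's inequality, conditional on $n\ge1$, gives $\mathbb E[\frac n{n+1}]\le\Gamma\frac\mu{\mu+1}$. Hence (4) yields
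$$d\Big(1-\frac\lambda{\bar k}\Big)\le\Gamma B,\qquad\text{where } B=\frac{(d+1)\mu}{\mu+1}-t\mu.$$
Using $d\ge\mu$,
$$(\mu+1)\Big(\frac d{1+t}-B\Big)=\frac{dv}{1+t}-\mu(v-t)\ge\frac{\mu t(1+t-v)}{1+t}\ge0.$$
So $B\le d/(1+t)$, which proves the first claim.

With $z=\lambda/(K-\bar k)$, that claim reads $1-\Gamma\le\lambda\kappa(1+z)$. The condition on $b$ reads $\lambda\kappa\le\delta(1-z)$. Together they give $1-\Gamma\le\delta(1-z^2)\le\delta$. ∎

### Proof of Proposition 2

**Step 1: the network.** Define $\lambda_0<1$ by $1/\lambda_0=\kappa/\delta+1/K$. For $k$ in the support of $f$, put
$$q_k=\frac{kf(k)}{\bar k},\qquad \theta_k=\frac{\lambda_0/k-\lambda_0/K}{1-\lambda_0/K}\in[0,1).$$
Then $\theta_K=0$ and $\sum_kq_k\theta_k=\delta$. Thus $\alpha^P_k=q_k\theta_k/\delta$ and $\alpha^C_k=q_k(1-\theta_k)/(1-\delta)$ are probability distributions.

For every sequence $(k_1,\dots,k_d)$, create a mass $\delta\prod_s\alpha^P_{k_s}$ of *periphery* consumers and a mass $(1-\delta)\prod_s\alpha^C_{k_s}$ of *core* consumers whose friends have these out-degrees. They require a mass $dq_k$ of links from out-degree $k$. This is exactly what is supplied by $m_k=df(k)/\bar k$, so Lemma A in Appendix B provides the network, with no added consumers.

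**Step 2: diffusion is the same in all equilibria.** Put $L_P=\sum_k\alpha^P_ky_k$ and $L_C=\sum_k\alpha^C_ky_k$. A random periphery consumer receives $\mathrm{Bin}(d,L_P)$ referrals, and a random core consumer receives $\mathrm{Bin}(d,L_C)$. Therefore $F=\delta\Phi(L_P)+(1-\delta)\Phi(L_C)$, where $\Phi'=d\psi$ and
$$\psi(L)=\mathbb E\Big[\frac1{1+\mathrm{Bin}(d-1,L)}\Big]=\frac{1-(1-L)^d}{dL},\qquad\psi(0)=1.$$
It follows that
$$a_k=k\big[\theta_k\psi(L_P)+(1-\theta_k)\psi(L_C)\big]. \tag{5}$$

The assumption on $d$ says that $dq_K>K/\lambda_0$. In particular $d\ge2$, so $\psi$ is strictly decreasing and $\Phi$ is strictly concave. Both objectives in (3) are then concave, and every equilibrium is a maximizer. For a given channel and bonus, all maximizers have the same $(L_P,L_C)$, and so the same $\Gamma$. It is enough to exhibit one equilibrium.

**Step 3: Public WOM.** Here $\lambda\ge\lambda_0$. If $\lambda\ge K$, silence is an equilibrium. Otherwise
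$$\psi(q_K)\le\frac1{dq_K}<\frac\lambda K<1,$$
so some $L\in(0,q_K)$ solves $\psi(L)=\lambda/K$. Set $y_K=L/\alpha^C_K\in(0,1)$ and $y_k=0$ for $k<K$. Then $L_P=0$, $L_C=L$ and $a_K=\lambda$. For $k<K$,
$$a_k=k\Big[\theta_k+(1-\theta_k)\frac\lambda K\Big]\le\frac{k\lambda}{\lambda_0}\Big[\theta_k+(1-\theta_k)\frac{\lambda_0}K\Big]=\lambda.$$
This is an equilibrium, and $\Gamma=(1-\delta)(1-(1-L)^d)<1-\delta$.

**Step 4: Private WOM.** Here $\lambda\le(1-\delta)/\ln(1/\delta)<1$. By (5), it is an equilibrium to set every $y_k$ equal to the solution $L$ of $\psi(L)=\lambda$, or to $L=1$ if $\psi(1)>\lambda$. Let $L_\delta$ solve $(1-L_\delta)^d=\delta$. Since $dL_\delta\le\ln(1/\delta)$, we have $\psi(L_\delta)\ge\lambda$. Hence $L\ge L_\delta$ and $\Gamma\ge1-\delta$. ∎

### Notation for the next two proofs

We specify only the *ordinary* uninformed consumers. Lemma A directs all remaining links to *celebrities*, whose total mass is at most a number $C$ of our choice. Let $a_k^o$ be the part of $a_k$ that comes from ordinary consumers, and let $r_k=m_ky_k(a_k-a_k^o)$. The $r_k$ add up to the expected mass of celebrities reached, so
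$$m_ky_ka_k=m_ky_ka_k^o+r_k,\qquad r_k\ge0,\qquad\sum_kr_k\le C. \tag{6}$$

### Proof of Proposition 3

We may assume $\eta<1$. In this proof, subscripts refer to classes $t=1,\dots,K$, where class $t$ has out-degree $K+1-t$. Let $Q$ be a large integer. All $o(1)$ terms tend to zero as $Q\to\infty$, uniformly over bonuses and equilibria.

**Step 1: the network.** Put $w_t=2^{t-1}$ and $Z=\sum_tw_t=2^K-1$. Set $\nu_K=Q$. For $s=K-1,\dots,1$ in turn, set
$$J_{st}=J_{ts}=\prod_{h=s+1}^tQ^2\nu_h\quad(s<t\le K),\qquad \nu_s=Q^2J_{sK}.$$
We use the convention $J_{ss}=1$. The largest of all these integers is $\nu_1$. Let $m_t=(Q^2\nu_1)^t$ and $C=1/Q$. The ordinary consumers are as follows.

- For each $t$, there is a *pool* of mass $w_t$. Each member has $\nu_t$ friends in class $t$ and, if $t<K$, also $Q$ friends in class $K$.
- For each $s<t$, a mass $2J_{st}$ has one friend in class $s$ and one in class $t$.
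- For each $t$, a mass $\gamma m_t-2\sum_{s\ne t}J_{st}$ has a single friend, in class $t$.

For large $Q$ these masses are positive. They use at most $\gamma m_t+Z\nu_t<m_t$ links from class $t$, so Lemma A applies.

Let $P_t(y)$ be the part of $m_ta_t$ that comes from pools. A link shared with class $s$ has credit $1-y_s/2$, so
$$g_t:=m_t(a_t^o-\gamma)=P_t-\sum_{s\ne t}J_{st}y_s. \tag{7}$$
Counting links and reached consumers gives
$$P_t\le Z\nu_t,\qquad\sum_ty_tP_t\le Z,\qquad y_tP_t\le w_t\quad(t<K). \tag{8}$$
In particular, $a^o_t\le\gamma+Z/Q^2$. We also have
$$P_s\ge\frac{w_s\nu_s}{1+Q+\nu_sy_s}\quad(s<K),\qquad P_K\ge Z\Big(1-\max_{s<K}\nu_sy_s\Big). \tag{9}$$
The first bound is Jensen's inequality. For the second, each of the $Q$ links from class $K$ to a pool member has a share of at least $1/Q$ whenever no other class informs her.

**Step 2: Private WOM earns almost $Z$.** Take $\lambda=\gamma+u$ with $u=(Z-\eta/2)/m_K$, and consider any private equilibrium. A class $s<K$ has out-degree at least two, so (6) gives
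$$2\gamma m_sy_s\le(\gamma+Z/Q^2)m_sy_s+1/Q.$$
Thus $\nu_1y_s\le m_sy_s=o(1)$. By (7) and (9), $g_K\ge Z-o(1)>um_K$. Hence $a_K>\lambda$, and $y_K=1$ because class $K$ has out-degree one. Profit is $(u/\lambda)\Gamma\ge um_K=Z-\eta/2$.

**Step 3: public profit comes from one class.** Consider any public equilibrium with $\lambda=\gamma+u$ and $u>0$. Since $\Gamma\le(\gamma+Z/Q^2)x+1/Q$, its profit is at most $(1+o(1))ux+o(1)$. We show that $ux\le1+o(1)$. By (2) and (6), for every class $t$,
$$um_ty_t\le y_tg_t+1/Q,\qquad\text{and}\qquad g_t\le um_t\ \text{ if }y_t<1. \tag{10}$$

Call a class $t$ *negligible* if $y_t<1/(Q\nu_1)$. By (8) and (10), such a class has $um_ty_t\le(Z+1)/Q$. If all classes are negligible, we are done. Otherwise, let $t$ be the largest index of a class that is not negligible. Since $um_ty_t\le Z+1$, every $s<t$ satisfies
$$um_s\le\frac{um_t}{Q^2\nu_1}\le\frac{um_ty_t}{Q}=o(1). \tag{11}$$
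Consequently $ux\le y_tg_t+o(1)$. If $\nu_ty_t<1/Q$, then $y_tg_t\le Z/Q$ and we are done again. Assume from now on that $\nu_ty_t\ge1/Q$.

**Step 4: each class $s<t$ captures its pool and dissipates it on class $t$.** By (7), (8) and (10), $J_{st}y_sy_t\le Z+1$. Also,
$$J_{st}y_t=J_{s,t-1}Q^2\nu_ty_t\ge QJ_{s,t-1}.$$
Therefore $J_{s,t-1}y_s\le(Z+1)/Q$. This shows that
$$y_s<1\ \text{ for }s<t,\qquad J_{sh}y_s=o(1)\ \text{ for }s<h<t. \tag{12}$$

Fix $s<t$. Since $y_s<1$, (10) and (11) give
$$P_s\le\sum_{h\ne s}J_{sh}y_h+o(1). \tag{13}$$
The terms with $h<s$ are $o(1)$, by (12) applied to $h<s<t$. Each term with $h>s$ is at most $J_{sK}=\nu_s/Q^2$. So $P_s\le K\nu_s/Q^2$ for large $Q$. By (9), this forces $1+Q+\nu_sy_s\ge Q^2/K$. Using (9) once more,
$$y_sP_s\ge w_s\Big(1-\frac{K(1+Q)}{Q^2}\Big)=w_s-o(1). \tag{14}$$

Now multiply (13) by $y_s$. The terms with $h<t$ are $o(1)$ by (12). Those with $h>t$ are $o(1)$ because these classes are negligible. Only $h=t$ remains, and (14) gives
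$$J_{st}y_sy_t\ge w_s-o(1). \tag{15}$$

**Step 5: one unit is left.** We have $y_tP_t\le w_t+o(1)$. For $t<K$ this is in (8), and for $t=K$ it follows from (8) and (14). By (7) and (15),
$$y_tg_t\le w_t-\sum_{s<t}w_s+o(1)=1+o(1).$$
Thus $\Pi_{pub}\le1+o(1)$. With Step 2, this proves the result for large $Q$. ∎

### Proof of Proposition 4

Write $\Pi=\Pi_{pub}$.

**Step 1: a bound on surplus.** We claim that on any network, for every profile $z$ and every $s\in(0,1]$,
$$\Gamma(z)-\gamma(1+s)x(z)\le\big(2+\ln(1/s)\big)\Pi. \tag{16}$$

Let $V(\lambda)=\max_y[F(y)-\lambda x(y)]$, with maximizer $y^\lambda$. The function $V$ is convex and Lipschitz, and $V'(\lambda)=-x(y^\lambda)$ almost everywhere. Since $y^\lambda$ is a public equilibrium, for $\lambda>\gamma$ we have
$$\Pi\ge(1-\gamma/\lambda)\Gamma(y^\lambda)\ge(\lambda-\gamma)x(y^\lambda).$$
This gives $\Gamma(y^{2\gamma})\le2\Pi$ and, by integration,
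$$V(\gamma(1+s))-V(2\gamma)\le\Pi\ln(1/s). \tag{17}$$

Let each consumer make two independent draws, one from $y^{2\gamma}$ and one from $z$, and post if either tells her to. Call the resulting profile $y$. Then $x(y)\le x(y^{2\gamma})+x(z)$. Adding the second draws never lowers $H(n_j)$, and raises it by at least one if $j$ is reached only through them. So $F(y)\ge F(y^{2\gamma})+\Gamma(z)-2\Pi$. As $\gamma(1+s)\le2\gamma$,
$$V(\gamma(1+s))\ge V(2\gamma)+\Gamma(z)-2\Pi-\gamma(1+s)x(z).$$
Together with (17), this proves (16).

**Step 2: the upper bound.** Let in-degrees be at most $D$, and put $M=\sum_km_k$. Take $z_k=\zeta:=(1-\gamma)/D$ for all $k$. Since $1/(1+n)\ge1-n/2$ for integers $n\ge0$, every link has credit at least $(1+\gamma)/2$. With $s=(1-\gamma)/4$, the left side of (16) is then at least $\zeta M(1-\gamma)/4$. Hence
$$M\le AD\,\Pi,\qquad\text{where } A=\frac{4}{(1-\gamma)^2}\Big(2+\ln\frac4{1-\gamma}\Big).$$
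Apply (16) again, now to an arbitrary $z$ with $s=1/(AD)$. Since $\gamma sx(z)\le sM\le\Pi$,
$$\Gamma(z)-\gamma x(z)\le\big(3+\ln(AD)\big)\Pi. \tag{18}$$
A private equilibrium has $\Gamma\ge\lambda x$, so its profit is at most $\Gamma-\gamma x$. The upper bound follows.

**Step 3: the network for the lower bound.** Let $T$ be a large integer, and put $\eta=1/\lceil\ln T\rceil$, $\varepsilon=\eta\gamma/T$ and $C=\eta^2\varepsilon$. The out-degrees are $1$ and $3,\dots,T$, with masses
$$m_k=\frac1{k(k+1)}\quad(3\le k\le T),\qquad m_1=\sum_{k=3}^T(k-2)m_k=\ln T-O(1).$$
The ordinary consumers are as follows.

- For each $k\ge3$, a mass $2\varepsilon(k-2)m_k$ has one friend of out-degree $k$ and one of out-degree $1$.
- For each $k\ge3$, a mass $(\gamma+4\varepsilon-k\varepsilon)m_k$ has a single friend, of out-degree $k$.
- A mass $(\gamma-\varepsilon)m_1$ has a single friend, of out-degree $1$.

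They use $(\gamma+k\varepsilon)m_k$ links from each out-degree $k$, including $k=1$. For large $T$ this is at most $km_k$, so Lemma A applies. The total mass of links is at most $2\ln T$. All in-degrees are therefore at most $\lceil2\ln T/C\rceil=O(T\ln^4T)$. Direct computation gives
$$\gamma+2\varepsilon\le a_k^o\le\gamma+k\varepsilon\le\gamma(1+\eta)\quad(k\ge3), \tag{19}$$
$$a_1^o=\gamma+\varepsilon-\frac\varepsilon{m_1}\sum_{k\ge3}(k-2)m_ky_k. \tag{20}$$

**Step 4: Private WOM.** Take $\lambda=\gamma+(1-\eta)\varepsilon$. In any private equilibrium, (6) and (19) give $k\gamma m_ky_k\le2\gamma m_ky_k+r_k$ for $k\ge3$. Thus
$$\sum_{k\ge3}(k-2)m_ky_k\le C/\gamma<\eta m_1.$$
By (20), $a_1>\lambda$, so $y_1=1$. Profit is at least $(\lambda-\gamma)x\ge(1-\eta)\varepsilon m_1$.

**Step 5: Public WOM.** Consider a public equilibrium with $\lambda=\gamma+u$ and $u>0$. By (6), its profit is at most
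$$C+\frac u\lambda\sum_km_ky_ka_k^o. \tag{21}$$
Call $k$ *low* if $a_k^o\le\gamma+(1-\eta)u$. For a low $k$, (2) and (6) give $\eta um_ky_k\le r_k$. The low out-degrees therefore contribute at most $C/\eta$ to (21).

Out-degree $1$ is always low. If $u<2\varepsilon$, then (19) forces $y_k=1$ for all $k\ge3$, and $a_1^o=\gamma$ by (20). If $u\ge2\varepsilon$, then $a_1^o\le\gamma+u/2$.

By (19), any $k$ that is not low exceeds $(1-\eta)u/\varepsilon$. Since $\sum_{k\ge h}m_k\le1/h$ for $h\ge3$, these out-degrees have total mass at most $\varepsilon/((1-\eta)u)$. Each has $a_k^o/\lambda\le1+\eta$. Hence
$$\Pi\le C+\frac C\eta+\frac{1+\eta}{1-\eta}\,\varepsilon=(1+O(\eta))\varepsilon.$$

With Step 4, the profit ratio is at least $(1-O(\eta))m_1=\ln T-O(1)$. Finally, take $T=\lfloor A'D/\ln^4D\rfloor$, where $A'>0$ is a small constant depending on $c$. All in-degrees are then at most $D$, and $\ln T=\ln D-4\ln\ln D-O(1)$. ∎

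### Proof of Corollary 5

Setting the public bonus to zero shows that $\Pi_{mix}\ge\Pi_{priv}$. Conversely, take any equilibrium with both channels open, and let $z_k$ be the probability that a consumer of out-degree $k$ informs a given friend by either channel. Her expected communication cost is at least $cz_k$, and her expected bonuses must cover it. In our units, profit is therefore at most $\Gamma(z)-\gamma x(z)$, and (18) applies.

For the second statement, $\sigma=1-\gamma/\lambda$, so the profit is $\sigma\Gamma$ and $\gamma x\le(1-\sigma)\Gamma$. With $s=\sigma/2$, the left side of (16) is at least $\sigma\Gamma/2$, which gives the bound. ∎

## Appendix B: Assembling the networks

Credits depend only on the out-degrees of each uninformed consumer's friends. The following lemma turns such a description into a finite network.

**Lemma A.** *Take finitely many out-degrees $k$ with rational masses $m_k>0$. Take also finitely many groups of uninformed consumers, each with a rational mass and a non-empty list of the out-degrees of a member's friends. Suppose that the groups require a mass of at most $km_k$ links from each out-degree $k$. Then, for every rational $C>0$, there is a finite simple network consisting of these consumers and of additional uninformed consumers of total mass at most $C$, each of in-degree at most $\lceil\sum_kkm_k/C\rceil$. If every requirement holds with equality, no consumer is added.*

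*Proof.* Choose $N$ so that $NC$ and $N$ times every given mass are integers, and give each consumer weight $1/N$. For each $k$, create as many extra entries $k$ as are needed to bring their total number over all lists to $Nkm_k$. Spread all extra entries as evenly as possible over $NC$ new uninformed consumers, and discard those who receive none. The new lists satisfy the stated bound, and the lengths of all lists are bounded independently of $N$.

For each $k$, go through the entries $k$ list by list and assign them cyclically to the $Nm_k$ informed consumers of that out-degree. Each of them receives exactly $k$ links. If $N$ is so large that every $Nm_k$ exceeds the length of every list, no link is repeated. ∎
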